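# Quasi-Randomization without a Probability Sample or Record Linkage: Minimax Estimation from Two Large Non-probability Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-randomization methods correct a non-probability sample by using a reference sample with known inclusion probabilities. We show that a second non-probability sample can take its place, even when the samples cannot be linked and no covariate pattern is rare. We assume that units enter the two samples independently, with unknown probabilities that are bounded away from zero and one and are smooth in one ordered covariate. The covariate cells must be large and of comparable size. The hidden overlap then makes the sample labels in a cell less variable than independent labels, and this deficit reveals both probabilities. Under two growth conditions on the cells, we find the minimax rate for the finite population mean, including its logarithmic factors. If the ordered covariate has $m$ levels and the smoothness is $s$, uniformly consistent estimation is possible if and only if the strata have size $o(m^{2s+1}\log m)$. For a sufficiently finely recorded covariate, we give an asymptotically normal weighted estimator and a consistent variance estimator. Its variance is the local minimax bound at smooth populations.

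**Keywords:** data combining, non-probability sample, participation probabilities, unknown overlap, dual system estimation, minimax rate.

## 1. Introduction

Survey statisticians have long had two ways to learn about the units they fail to observe. One is to draw the sample with known probabilities (Neyman, 1934). The other is to enumerate the population twice and match the two lists (Sekar and Deming, 1949). The first requires a probability design, and the second requires identifiers. Many large administrative and commercial sources offer neither.

Quasi-randomization methods extend the first approach. They estimate the participation probabilities $\pi_c$ of a convenience sample by comparing it with a reference sample whose inclusion probabilities $\pi_r$ are known. Chen, Li and Wu (2020) and Wang, Valliant and Li (2021) use pseudo-likelihoods. Elliott (2009) and Savitsky et al. (2023) pool the two samples and model the label that tells which sample a record came from. Beaumont et al. (2024) improve the estimating equations through best linear unbiased estimation. Morikawa and Kim (2026) derive efficiency bounds for linked samples.

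Beresovsky, Gershunskaya and Savitsky (2023), hereafter BGS, study unlinked samples. They stack the two files and use the Core Relationship for Independent Sampling Probabilities (CRISP), by which a stacked record comes from the convenience sample with probability $\pi_c/(\pi_c+\pi_r)$. This determines only the ratio of the two probabilities. As their Remark 3 makes visible, an unknown coverage or response rate in the reference sample is confounded with participation. Their Theorem 2.2 shows that the labels have small negative covariances, and they use it to treat the labels as independent.

We show that these covariances contain the missing information. Suppose both samples have unknown probabilities. The population is divided into $H$ strata, and an ordered covariate with $m$ levels, such as date of birth, divides each stratum into cells. There are $K=Hm$ cells, each with of order $\lambda$ units. The probabilities may differ arbitrarily between strata and are $s$-smooth in the ordered covariate. Under the assumptions of Section 2.1 and the growth conditions of Section 3, the minimax root mean squared error for the population mean has the exact order

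$$
K^{-1/2}+\min\{1,\ \zeta\log(e+1/\zeta)\},\qquad \zeta=\frac{\lambda m^{-2s}}{\log K}. \tag{1}
$$

When $\lambda m^{-2s}=o(K^{-1/2})$, we also find the exact constant at smooth populations. The cells may contain a power of the population size, so that no individual record can be matched.

There are earlier ways to measure an overlap without declaring links. Banks and Pandiani (2001) use a known distribution of birth dates. Račinskij, Smith and van der Heijden (2019) fit a parametric linkage model to discriminating identifiers. The closest idea is that the dispersion of repeated counts reveals a detection probability. It underlies the binomial $N$ problem (Olkin, Petkau and Zidek, 1981) and N-mixture models (Royle, 2004), whose sensitivity to parametric assumptions is documented by Barker et al. (2018). Jiao, Wu and Xu (2025) find thresholds for detecting dependence between unlinked files with a known joint law. Das, Kennedy and Jewell (2021) give a nonparametric theory for linked lists. We know of no earlier minimax rate or efficiency bound for unlinked lists with large, arbitrary cell sizes and two unknown probability functions.

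Several tools come from other problems. The moment-matching lower bound follows the approach of Wang et al. (2008) to variance estimation with an unknown mean. The logarithmic behavior in (1) parallels that found by Kotekal (2024) for normal observations with bounded means, and our estimator in that range adapts the moment method of Lindsay (1989). Estimating each nuisance function from separate data follows Newey and Robins (2018).

Section 2 gives the setup, a second-order counterpart of CRISP, and the estimator. Section 3 states the theoretical properties, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. Estimation from two unlinked samples

### 2.1 Setup and notation

The target is the mean $\mu=N^{-1}\sum_{i\in U}y_i$ of a fixed population $U$ of unknown size $N$. Unit $i$ has covariates $\mathbf x_i=(h_i,t_i)$, with $h_i\in\{1,\dots,H\}$ and $t_i\in\{1/m,2/m,\dots,1\}$. A *cell* $k$ is one of the $K=Hm$ covariate values. It has ordered coordinate $t_k$, size $N_k$ and outcome mean $\bar y_k$.

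Samples $S_c$ and $S_r$ have inclusion indicators $I_{ci}$ and $I_{ri}$. We observe $(\mathbf x_i,y_i)$ on $S_c$ and $\mathbf x_i$ on $S_r$, in random order and without unit labels. Fix $s>0$, $0<\epsilon\le 1/4$ and $M\ge1$. We assume the following.

- **A1:** The indicators $I_{ci},I_{ri}$, $i\in U$, are mutually independent.
- **A2:** Every unit in cell $k$ has participation probabilities $\pi_{ci}=p_k$ and $\pi_{ri}=q_k$. Both are unknown.
- **A3:** In each stratum, $p_k$ and $q_k$ are the values at $t_k$ of functions from $[0,1]$ to $[\epsilon,1-\epsilon]$ with $C^s$ norm at most $M$.
- **A4:** $\epsilon\lambda\le N_k\le\lambda/\epsilon$ for every cell, and $0\le y_i\le1$ for every unit.

With $d=\lceil s\rceil$, the $C^s$ norm of $f$ is $\max_{j<d}\|f^{(j)}\|_\infty$ plus the Hölder seminorm of order $s-d+1$ of $f^{(d-1)}$. Let $\mathcal F$ be the class of populations and probabilities satisfying A1–A4. It imposes no smoothness on the cell sizes or the outcomes. Estimators may depend on the constants defining $\mathcal F$, including the scale $\lambda$.

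Let $C_k$ and $R_k$ be the cell counts in $S_c$ and $S_r$. They are independent $\mathrm{Bin}(N_k,p_k)$ and $\mathrm{Bin}(N_k,q_k)$ variables. Write

$$
\theta_k=\frac{q_k}{p_k},\qquad \tau_k=\frac1{p_k}+\frac1{q_k}-2,\qquad \delta=\lambda m^{-2s}.
$$

*Remark 1.* A record of $S_r$ is equally likely to be any unit of its cell. Any proposed link within cell $k$ is therefore correct with probability only $1/N_k$.

*Remark 2.* Suppose $S_r$ is a Poisson survey with known design probabilities $\pi_i\ge\pi_0>0$ and unknown response probabilities satisfying A2–A3. Retaining each respondent with probability $\pi_0/\pi_i$ gives our model, with $\epsilon$ replaced by $\pi_0\epsilon$. Also, a categorical outcome recorded in both samples can be made part of $h_i$. Participation may then depend on that outcome.

### 2.2 A second-order relationship for stacked samples

Replacing $(N_k,p_k,q_k)$ by $(b_kN_k,p_k/b_k,q_k/b_k)$ generally changes $\mu$ but leaves the expected counts unchanged. We therefore turn to second moments. For real $a,b,w,w'$, define

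$$
D_k(a,b)=R_k+abC_k-(R_k-aC_k)(R_k-bC_k),
$$

$$
\mathcal N_k(a,b,w,w')=\tfrac12w(a+b)C_k+w'R_k-\tfrac12ww'D_k(a,b).
$$

**Theorem 2.1.** *Assume A1–A3 and let $\pi_{zk}=p_k/(p_k+q_k)$. Then*

$$
E\{C_k-\pi_{zk}(C_k+R_k)\}^2=\pi_{zk}(1-\pi_{zk})E(C_k+R_k)\Big(1-\frac{2p_kq_k}{p_k+q_k}\Big), \tag{2}
$$

$$
ED_k(a,b)=(a+b)N_kp_kq_k-N_k(N_k-1)p_k^2(a-\theta_k)(b-\theta_k), \tag{3}
$$

$$
\begin{aligned}
E\mathcal N_k(a,b,w,w')-N_k={}&-N_k\{1-\tfrac12w(a+b)p_k\}(1-w'q_k)\\
&+\tfrac12ww'N_k(N_k-1)p_k^2(a-\theta_k)(b-\theta_k).
\end{aligned}\tag{4}
$$

*Proof.* The variable in (2) is $(q_kC_k-p_kR_k)/(p_k+q_k)$. It has mean zero and variance $N_kp_kq_k(p_k+q_k-2p_kq_k)/(p_k+q_k)^2$, which proves (2). Next,

$$
D_k(a,b)=(a+b)C_kR_k-R_k(R_k-1)-abC_k(C_k-1).
$$

Its mean is $(a+b)N_k^2p_kq_k-N_k(N_k-1)(q_k^2+abp_k^2)$, which rearranges to (3). Substituting (3) in the definition of $\mathcal N_k$ gives (4). ∎

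Independent labels would give (2) without its last factor. Thus the mean of the labels gives the ratio of the two probabilities, and their dispersion gives the harmonic mean.

By (4), $\mathcal N_k$ is unbiased for $N_k$ at $(\theta_k,\theta_k,1/q_k,1/q_k)$. Its bias elsewhere consists of products of errors in different arguments. It has the form of the doubly robust estimator of Das, Kennedy and Jewell (2021), with $D_k/(a+b)$ replacing the unobserved number of matches.

### 2.3 Estimation of the unknown functions

We need four independent and nearly unbiased estimates to insert in $\mathcal N_k$. Let $B=\lceil\log^4K\rceil$ and choose an integer $L$ with $7d\le L\le\log K$. Partition each stratum into *blocks* of consecutive cells with lengths in $[B,2B)$. Partition each block into *windows* with lengths in $[L,2L)$. Assign cell $k$ to *fold* $mt_k \bmod 7$.

**Preliminary estimates.** Fix a block and a fold, and put $n=\lfloor B/\{7d(2d+1)\}\rfloor$. Divide the first $nd(2d+1)$ cells of the fold in this block into $nd$ consecutive groups of $2d+1$ cells.

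In a group with middle cell $k$, let $\mathcal J_1$ and $\mathcal J_2$ be the $d$ cells on either side. Give the cell $l$ places from the middle the extrapolation weight $\omega_j=(-1)^{l-1}\binom dl$. For $i=1,2$, put

$$
G_i=\prod_{j\in\mathcal J_i}\frac{C_j}\lambda,\qquad 
F_i=\sum_{j\in\mathcal J_i}\omega_j\frac{R_j}\lambda\prod_{j'\in\mathcal J_i\setminus\{j\}}\frac{C_{j'}}\lambda .
$$

The group yields two statistics,

$$
X=\lambda^{-1}(F_1G_2+G_1F_2)C_k,
$$

$$
Y=\lambda^{-1}\{G_1G_2R_k+F_1F_2C_k-(G_1R_k-F_1C_k)(G_2R_k-F_2C_k)\}.
$$

We will see that $EY=q_kEX+O(\delta)$. To avoid ratio bias, we solve this relation by stochastic approximation (Robbins and Monro, 1951).

Let $z_k\in[0,1]$ be the relative position of cell $k$ in the block, and let $\boldsymbol\phi_k=(1,z_k,\dots,z_k^{d-1})^T$. Round $l$ uses the groups numbered $l,l+n,\dots,l+(d-1)n$. Starting from $\boldsymbol\beta_0=\mathbf 0$, with $\eta=n^{-2/3}$, compute

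$$
\boldsymbol\beta_l=\boldsymbol\beta_{l-1}+\eta\sum_{\text{round }l}\boldsymbol\phi\,(Y-X\boldsymbol\phi^T\boldsymbol\beta_{l-1}),\qquad l=1,\dots,n, \tag{5}
$$

where $\boldsymbol\phi$ is evaluated at the middle cell of each group. For every cell of the block, $\hat q_k=\boldsymbol\phi_k^T\boldsymbol\beta_n$ estimates $q_k$. Interchanging $X$ and $Y$ in (5) gives an estimate of $1/q_k$.

**The four arguments.** Suppose cell $k$ is in fold $f$, with fold numbers read modulo 7.

1. For the cells $j$ of fold $f+1$ in the window of $k$, compute $Z_j=(R_j+\hat q_j)/(C_j+1)$, taking $\hat q_j$ from fold $f+3$. Fit a polynomial of degree $d-1$ to the $Z_j$ by least squares. Let $\hat\theta_k$ be its value at $t_k$.
2. Obtain $\hat\theta'_k$ in the same way from folds $f+2$ and $f+4$.
3. Let $\hat w_k$ and $\hat w'_k$ be the estimates of $1/q_k$ from folds $f+5$ and $f+6$.

### 2.4 Inverse probability weighted estimator

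Let $\hat y_k$ be the mean outcome in cell $k$ of $S_c$, or zero if $C_k=0$. Put

$$
\hat N_k=\mathcal N_k(\hat\theta_k,\hat\theta'_k,\hat w_k,\hat w'_k),\qquad \hat N=\sum_k\hat N_k,\qquad \hat T=\sum_k\hat y_k\hat N_k.
$$

The estimator $\hat\mu$ is $\hat T/\hat N$ truncated to $[0,1]$, or zero if $\hat N\le0$. Apart from truncation and empty cells, it is the Hájek estimator with weights $\hat N_k/C_k$. The weights do not depend on $y$.

## 3. Theoretical properties

We let $K\to\infty$ with $s,\epsilon,M$ fixed, under two regularity conditions.

- **C1:** $m\ge K^\epsilon$.
- **C2:** $\lambda\ge(\log K)^{8s+2}$.

Constants in $\lesssim$ and $\asymp$ depend only on $s,\epsilon,M$, and all bounds hold for large $K$. We write $\|Z\|_j=(E|Z|^j)^{1/j}$, with expectation over sample selection.

### 3.1 Asymptotic variance and efficiency

Define

$$
V=\frac1{2N^2}\sum_kN_k^2(\bar y_k-\mu)^2\tau_k^2,\qquad 
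\hat V=\frac1{\hat N^2}\sum_k(\hat y_k-\hat\mu)^2(\hat N_k-\hat w'_kR_k)^2. \tag{6}
$$

**Theorem 3.1 (Consistency and variance).** *Assume A1–A4 and C1–C2.*

*(a) With $L=7d$, we have $\sup_{\mathcal F}\|\hat\mu-\mu\|_2\lesssim K^{-1/2}+\delta$.*

*(b) Suppose $\sqrt K\delta\to0$. Let $L\to\infty$ with $L\le\log K$ and $L^{2s}\sqrt K\delta\to0$. Then $E(\hat\mu-\mu)^2\le V+o(K^{-1})$ uniformly over $\mathcal F$. Along any sequence in $\mathcal F$ with $\liminf KV>0$,*

$$
\hat V/V\xrightarrow{p}1,\qquad (\hat\mu-\mu)/\hat V^{1/2}\xrightarrow{d}N(0,1).
$$

To state efficiency, take a sequence of *smooth centers* $(\lambda_k,y_k^0,p_k^0,q_k^0)$. By this we mean that, in each stratum, $\lambda_k/\lambda$, $y_k^0$, $p^0_k$ and $q^0_k$ are values at $t_k$ of functions with uniformly bounded $C^s$ norms. The first function takes values in $[2\epsilon,1/(2\epsilon)]$ and the second in $[0,1]$. The last two take values in $[2\epsilon,1-2\epsilon]$ and have norm at most $M-\epsilon$.

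Let $\mu^0$ and $V^0$ be $\mu$ and $V$ evaluated at the center, with $\lambda_k$ in place of $N_k$. Let $\mathcal F(\gamma)$ consist of the members of $\mathcal F$ with $y_i=y_k^0$ throughout each cell $k$ and

$$
\max_k\max\{|N_k/\lambda_k-1|,\ |p_k-p_k^0|,\ |q_k-q_k^0|\}\le\gamma.
$$

**Theorem 3.2 (Efficiency).** *Under C1–C2, for every sequence of smooth centers and every $\gamma>0$,*

$$
\inf_{\tilde\mu}\sup_{\mathcal F(\gamma)}E(\tilde\mu-\mu)^2\ge V^0-o(K^{-1}),
$$

*where the infimum is over all estimators based on the two unlinked samples.*

On $\mathcal F(\gamma)$ we have $V=V^0+O(\gamma/K)$. Under the conditions of Theorem 3.1(b), $\hat\mu$ is therefore locally asymptotically minimax at every smooth center.

### 3.2 The minimax rate

**Theorem 3.3 (Minimax rate).** *Assume C1–C2 and put $\zeta=\delta/\log K$. For every $s>0$,*

$$
\inf_{\tilde\mu}\sup_{\mathcal F}\|\tilde\mu-\mu\|_2\asymp K^{-1/2}+\min\{1,\ \zeta\log(e+1/\zeta)\}.
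$$

*In particular, an estimator that is uniformly consistent over $\mathcal F$ exists if and only if $\lambda m=o(m^{2s+1}\log m)$. Here $\lambda m$ is the order of the stratum size $N/H$.*

The second term has a simple source. Smoothness allows the ratio $\theta_k$ to fluctuate by $m^{-s}$ between neighboring cells. Such fluctuations add dispersion of relative size $\delta$, which can cancel the deficit caused by a change in overlap. They are bounded, whereas the sampling noise is nearly Gaussian, so high moments can partly separate the two. This gives the logarithmic gain, which is attained by a second estimator in Appendix C.

### 3.3 Numerical illustration using theoretical quantities

For one stratum with $m\asymp N^\alpha$, $0<\alpha<1$, Theorem 3.3 gives the following rates.

| Resolution of the covariate | Minimax error |
|---|---|
| $\alpha<1/(2s+1)$ | bounded away from zero |
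| $\alpha=1/(2s+1)$ | $\log\log N/\log N$ |
| $1/(2s+1)<\alpha<2/(4s+1)$ | $N^{1-\alpha(2s+1)}$ |
| $\alpha\ge2/(4s+1)$ | $N^{-\alpha/2}$ |

With $s=2$, cells of size $N^{4/5}$ still permit consistent estimation.

Formula (6) shows the role of the sampling fractions. Take $K=50{,}000$ equal cells whose outcome means have standard deviation $0.1$. For $(p,q)=(0.5,0.5)$, $(0.5,0.1)$ and $(0.5,0.01)$, it gives $\sqrt V=0.0006$, $0.003$ and $0.03$. The information is substantial for two large sources and weak when either source is small.

## 4. Concluding remarks

The dependence between stacked labels is enough to recover the population mean without known inclusion probabilities or identifiers. Under A1–A4 and C1–C2, we determined exactly when this is possible and at what rate. For finely recorded covariates we also obtained confidence intervals and, at smooth populations, the optimal constant.

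The assumptions matter. Dependence between the two sources, clustered participation, and disagreement between a unit's two covariate records would each alter (2). We have not treated sampling fractions that tend to zero or adaptation to unknown $s$. The block lengths and folds were chosen for the proofs, and we have not studied their finite-sample performance.

## References

Banks, S. M. and Pandiani, J. A. (2001). Probabilistic population estimation of the size and overlap of data sets based on date of birth. *Statistics in Medicine* 20, 1421–1430.

Barker, R. J., Schofield, M. R., Link, W. A. and Sauer, J. R. (2018). On the reliability of N-mixture models for count data. *Biometrics* 74, 369–377.

Beaumont, J.-F., Bosa, K., Brennan, A., Charlebois, J. and Chu, K. (2024). Authors' response to comments: Some new developments on likelihood approaches to estimation of participation probabilities for non-probability samples. *Survey Methodology* 50(1).

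Beresovsky, V., Gershunskaya, J. and Savitsky, T. D. (2023). Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *JASA* 115, 2011–2021.

Das, M., Kennedy, E. H. and Jewell, N. P. (2021). Doubly robust capture-recapture methods for estimating population size. arXiv:2104.14091.

Elliott, M. R. (2009). Combining data from probability and non-probability samples using pseudo-weights. *Survey Practice* 2.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

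Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* 37.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

Morikawa, K. and Kim, J. K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97, 558–625.

Olkin, I., Petkau, A. J. and Zidek, J. V. (1981). A comparison of $n$ estimators for the binomial distribution. *JASA* 76, 637–642.

Račinskij, V., Smith, P. A. and van der Heijden, P. G. M. (2019). Linkage free dual system estimation. arXiv:1903.10894.

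Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Royle, J. A. (2004). N-mixture models for estimating population size from spatially replicated counts. *Biometrics* 60, 108–115.

Savitsky, T. D., Williams, M. R., Gershunskaya, J. and Beresovsky, V. (2023). Methods for combining probability and nonprobability samples under unknown overlaps. *Statistics in Transition New Series* 24, 1–34.

Sekar, C. C. and Deming, W. E. (1949). On a method of estimating birth and death rates and the extent of registration. *JASA* 44, 101–115.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

Wang, L., Valliant, R. and Li, Y. (2021). Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. *Statistics in Medicine* 40, 5237–5250.

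## Appendix A. Proof of Theorem 3.1

The letters $c$ and $\Gamma$ denote small and large positive constants. We use three elementary facts throughout.

First, all counts are at most $\lambda/\epsilon$, and Hoeffding's inequality gives

$$
\|C_k-EC_k\|_j+\|R_k-ER_k\|_j\lesssim\sqrt{j\lambda},\qquad P(C_k<EC_k/2)\le e^{-c\lambda}. \tag{7}
$$

By C2, $e^{-c\lambda}$ is smaller than any fixed negative power of $K\lambda$.

Second, $q$, $1/q$ and $\theta$ have bounded $C^s$ norms. On an interval of length $\ell$, each is within $O(\ell^s)$ of its Taylor polynomial of degree $d-1$.

Third, considering separately the cases $|\hat N-N|\le N/2$ and $|\hat N-N|>N/2$ gives

$$
|\hat\mu-\mu|\le2(|\hat T-N\mu|+|\hat N-N|)/N. \tag{8}
$$

Since $|\hat\mu-\mu|\le1$, we may assume that $\delta_*=L^{2s}\delta+K^{-2}$ is below a small constant.

**Step 1: the group statistics.** By independence across cells, $EG_i\asymp1$ and $EF_i=\theta^{(i)}EG_i$, where

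$$
\theta^{(i)}=\sum_{j\in\mathcal J_i}\omega_j\theta_j=\theta_k+O(m^{-s}).
$$

Both $X$ and $Y$ are linear in each of the pairs $(F_1,G_1)$ and $(F_2,G_2)$. These pairs are independent of each other and of cell $k$. Hence

$$
EX=\lambda^{-1}EG_1\,EG_2\,(\theta^{(1)}+\theta^{(2)})N_kp_k,\qquad EY=\lambda^{-1}EG_1\,EG_2\,ED_k(\theta^{(1)},\theta^{(2)}).
$$

By (3), $EY=q_kEX+O(\delta)$. Both means are positive and of order one.

The variable $\lambda^{-1}(G_iR_k-F_iC_k)$ is a fixed polynomial in the bounded variables $C_j/\lambda$ and $R_j/\lambda$. Its value at their means is $O(m^{-s})=O(\lambda^{-1/2})$. By (7), its $L^4$ norm is $O(\lambda^{-1/2})$. Thus $\|X\|_2+\|Y\|_2\lesssim1$.

**Step 2: the preliminary estimates.** Let $\boldsymbol\beta^*$ be the bounded coefficient vector of a Taylor polynomial of $q$ on the block. By C2,

$$
|q_k-\boldsymbol\phi_k^T\boldsymbol\beta^*|\lesssim(B/m)^s\lesssim\delta^{1/2}.
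$$

The error $\mathbf u_l=\boldsymbol\beta_l-\boldsymbol\beta^*$ satisfies $\mathbf u_l=(\mathbf I-\eta\mathbf H_l)\mathbf u_{l-1}+\eta\mathbf z_l$, where

$$
\mathbf H_l=\sum_{\text{round }l}X\boldsymbol\phi\boldsymbol\phi^T,\qquad \mathbf z_l=\sum_{\text{round }l}\boldsymbol\phi(Y-X\boldsymbol\phi^T\boldsymbol\beta^*).
$$

These are independent of $\mathbf u_{l-1}$ and have bounded second moments. Also $|E\mathbf z_l|\lesssim\delta^{1/2}$. The $d$ middle cells of a round have relative positions at least $1/(4d)$ apart. The Vandermonde determinant then shows that the eigenvalues of $E\mathbf H_l$ lie in $[c,\Gamma]$. As $\eta\to0$, we obtain

$$
|E\mathbf u_l|\le(1-c\eta)|E\mathbf u_{l-1}|+\Gamma\eta\delta^{1/2},
$$

$$
E|\mathbf u_l|^2\le(1-c\eta)E|\mathbf u_{l-1}|^2+\Gamma\eta(\delta+\eta).
$$

Since $\eta n\asymp\log^{4/3}K$, we have $(1-c\eta)^n\le K^{-2}$. Therefore

$$
|E\hat q_k-q_k|\lesssim\delta_*^{1/2},\qquad E(\hat q_k-q_k)^2\lesssim\eta+\delta_*. \tag{9}
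$$

The same proof applies to the estimates of $1/q_k$, because $EX=q_k^{-1}EY+O(\delta)$.

**Step 3: the four errors.** Fix a fold $f$. For its cells $k$, put

$$
e_1=\sqrt\lambda(\hat\theta_k-\theta_k),\quad e_2=\sqrt\lambda(\hat\theta'_k-\theta_k),\quad e_3=\hat w_k-1/q_k,\quad e_4=\hat w'_k-1/q_k.
$$

These are independent of one another and of fold $f$. Let $\mathcal P$ be generated by folds $f+3,\dots,f+6$, and put $\bar e_i=E(e_i\mid\mathcal P)$. The $\bar e_i$ are also independent. We claim that

$$
|Ee_i|\lesssim\delta_*^{1/2},\qquad E\bar e_i^2\lesssim\eta+\delta_*,\qquad Ee_i^2\lesssim L^{-1}+\delta_*. \tag{10}
$$

For $i=3,4$ this is Step 2, since $\eta\lesssim1/L$.

For $i=1$, write $\hat\theta_k=\sum_j\omega_{kj}Z_j$. The weights reproduce polynomials of degree $d-1$. The fitting points contain of order $L$ disjoint $d$-tuples whose spacing is a fixed fraction of the window. The Gram matrix on the rescaled window is therefore at least $cL\mathbf I$, so $|\omega_{kj}|\lesssim1/L$.

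The binomial identity $E(C_j+1)^{-1}=\{1-(1-p_j)^{N_j+1}\}/\{(N_j+1)p_j\}$ gives

$$
E(Z_j\mid\mathcal P)=\Big\{\theta_j+\frac{\hat q_j-q_j}{(N_j+1)p_j}\Big\}\{1-(1-p_j)^{N_j+1}\}.
$$

The polynomial approximation contributes $O\{\sqrt\lambda(L/m)^s\}=O(\delta_*^{1/2})$ to $\bar e_1$. Together with (9), this gives the first two bounds in (10).

For the third, write $Z_j-\theta_j=(R_j-\theta_jC_j+\hat q_j-\theta_j)/(C_j+1)$. By (7), $\|(C_j+1)^{-1}\|_4\lesssim1/\lambda$, so $\mathrm{Var}(Z_j\mid\mathcal P)\lesssim(1+\hat q_j^2)/\lambda$. The $Z_j$ are conditionally independent, so $E\,\mathrm{Var}(e_1\mid\mathcal P)\lesssim1/L$. The case $i=2$ is identical.

**Step 4: expansion.** The estimate $\hat N_k$ is a polynomial in $e_1,\dots,e_4$ of degree at most one in each. Its coefficients depend only on the counts of cell $k$. They have $L^4$ norm $O(\lambda)$, because

$$
R_k-\hat\theta_kC_k=(R_k-\theta_kC_k)-e_1C_k/\sqrt\lambda
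$$

has coefficients with $L^8$ norm $O(\sqrt\lambda)$, and likewise for $\hat\theta'_k$. The constant term is $N_k+\psi_k$, where

$$
\psi_k=\frac12\Big(\frac{R_k}{q_k}-\frac{C_k}{p_k}\Big)^2+\frac{C_k}{p_k}+\frac{R_k}{q_k}-\frac{C_k}{2p_k^2}-\frac{R_k}{2q_k^2}-N_k .
$$

The $\psi_k$ are independent and, by (4), centered. The difference in parentheses is a sum of $N_k$ independent, bounded, centered variables of variance $\tau_k$. Its square has variance $2N_k^2\tau_k^2+O(\lambda)$. Thus

$$
\|\psi_k\|_4\lesssim\lambda,\qquad E\psi_k^2=\tfrac12N_k^2\tau_k^2\{1+O(\lambda^{-1/2})\}. \tag{11}
$$

Write $\hat N_k=N_k+\psi_k+\Delta_k+\Omega_k$. Here $\Delta_k$ collects the nonconstant monomials with their coefficients replaced by their means, and $\Omega_k$ collects the same monomials with centered coefficients. Let $|g_k|\le1$ be fixed numbers, and sum over the cells of fold $f$.

Given the other folds, the $\Omega_k$ are independent and centered. By (10),

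$$
E\Omega_k^2\lesssim\lambda^2(L^{-1}+\delta_*),\qquad E\Big(\sum g_k\Omega_k\Big)^2\lesssim\lambda^2K(L^{-1}+\delta_*).
$$

By (4), $\Delta_k$ has no linear terms. Its conditional mean given $\mathcal P$ is the same polynomial evaluated at the $\bar e_i$. Independence and (10) give

$$
|E\Delta_k|\lesssim\lambda\delta_*,\qquad \|\Delta_k\|_2\lesssim\lambda(L^{-1}+\delta_*),\qquad \|E(\Delta_k\mid\mathcal P)\|_2\lesssim\lambda(\eta+\delta_*).
$$

Different windows are independent given $\mathcal P$, and the conditional means in different blocks are independent. The variance decomposition yields

$$
E\Big(\sum g_k\Delta_k\Big)^2\lesssim\lambda^2\{K^2\delta_*^2+KL(L^{-1}+\delta_*)^2+KB(\eta+\delta_*)^2\}.
$$

Now $B\eta^2\asymp B^{-1/3}\le1/L$, $B\le K$ and $K\delta_*\le K/L+K^2\delta_*^2$. Adding the seven folds gives

$$
\Big\|\sum_kg_k(\hat N_k-N_k-\psi_k)\Big\|_2\lesssim N\{(KL)^{-1/2}+L^{2s}\delta\}. \tag{12}
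$$

Given all counts, the parts of $S_c$ in different cells are independent simple random samples. If $C_k>0$, then $\hat y_k$ has conditional mean $\bar y_k$ and variance at most $1/C_k$. The coefficient bounds and (7) give $E\hat N_k^2\lesssim\lambda^2$ and $E[\hat N_k^2;\,C_k<EC_k/2]\lesssim\lambda^2e^{-c\lambda}$. Hence

$$
\Big\|\sum_k(\hat y_k-\bar y_k)\hat N_k\Big\|_2\lesssim\sqrt{K\lambda}=o(N/\sqrt K). \tag{13}
$$

**Step 5: conclusion.** Part (a) follows from (8) and (11)–(13). Under the conditions of part (b), the same bounds give

$$
\hat T-\mu\hat N=\sum_k(\bar y_k-\mu)\psi_k+o_{L^2}(N/\sqrt K),\qquad \hat N-N=\sum_k\psi_k+o_{L^2}(N/\sqrt K).
$$

Since $E(\sum\psi_k)^4\lesssim K^2\lambda^4$, we have $P(|\hat N/N-1|>\gamma)=o(1/K)$ for each $\gamma>0$. Together with (11), this proves the mean squared error bound.

If $\liminf KV>0$, then $\mu$ stays away from 0 and 1, so truncation is asymptotically irrelevant. Lyapunov's theorem gives $(\hat\mu-\mu)/\sqrt V\to N(0,1)$.

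Finally, $\|\hat N_k-\hat w'_kR_k-\psi_k\|_2=o(\lambda)$ and $\|(\hat y_k-\hat\mu)^2-(\bar y_k-\mu)^2\|_2=o(1)$, uniformly in $k$. Thus

$$
\hat N^2\hat V=\sum_k(\bar y_k-\mu)^2\psi_k^2+o_p(K\lambda^2).
$$

Chebyshev's inequality and (11) give $\hat V/V\to1$ in probability. ∎

## Appendix B. Proof of Theorem 3.2

Both lower bounds put a prior on the population. Suppose a cell has Poisson size with mean $\Lambda$ and probabilities $p,q$. Let $n_1,n_2,n_3$ count its units in $S_c$ only, in $S_r$ only, and in both. They are independent Poisson variables with means

$$
(\nu_1,\nu_2,\nu_3)=\Lambda\,\big(p(1-q),\ (1-p)q,\ pq\big).
$$

The observed counts $C=n_1+n_3$ and $R=n_2+n_3$ satisfy

$$
E(1+u)^C(1+v)^R=e^{\Lambda z},\qquad z=pu+qv+pquv. \tag{14}
$$

**Lemma B.1.** *Let $\Psi(u_1,u_2,u_3)=\sum_{\mathbf j}\Psi_{\mathbf j}\prod_i u_i^{j_i}$ be a real power series with*

$$
\|\Psi\|^2:=\sum_{\mathbf j}\Psi_{\mathbf j}^2\prod_i\frac{j_i!}{\nu_i^{j_i}}<\infty.
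$$

*There is a function $f_\Psi$ of $(n_1,n_2,n_3)$ such that $\|f_\Psi\|_2=\|\Psi\|$ and*

$$
E\{f_\Psi(1+u)^C(1+v)^R\}=\Psi(u,v,u+v+uv)\,e^{\Lambda z}.
$$

*Proof.* For a Poisson variable $n$ with mean $\nu$, define the Charlier polynomials by $(1+u)^ne^{-\nu u}=\sum_j\chi_j(n)(\nu u)^j/j!$. The product of the left sides at $u$ and $u'$ has expectation $e^{\nu uu'}$. Hence the $\chi_j$ are orthogonal, $E\chi_j^2=j!/\nu^j$ and $E\{\chi_j(n)(1+u)^n\}=u^je^{\nu u}$. Take $f_\Psi=\sum_{\mathbf j}\Psi_{\mathbf j}\prod_i\chi_{j_i}(n_i)$. ∎

**The prior.** Put

$$
g_k=(\lambda_k/\lambda)(y_k^0-\mu^0)(\tau_k^0)^2,\qquad b_k=1+\vartheta g_k/\sqrt K.
$$

For a fixed $A>0$, give $\vartheta$ the density $A^{-1}\cos^2(\pi\vartheta/2A)$ on $[-A,A]$. Independently draw $\xi_k$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Set

$$
\Lambda_k=b_k(\lambda_k+\lambda^{3/4}\xi_k),\qquad N_k\sim\mathrm{Poisson}(\Lambda_k),\qquad p_k=p_k^0/b_k,\qquad q_k=q_k^0/b_k,
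$$

with $y_i=y^0_k$ in cell $k$. The data then reduce to the counts. Since $g$ has bounded $C^s$ norm, A3 holds for large $K$. By C2 and Poisson tail bounds, the configuration lies in $\mathcal F(\gamma)$ with probability $1-o(1/K)$.

**Information in one cell.** Drop the index $k$. The products $\Lambda p$ and $\Lambda q$ do not depend on $b$. The derivative in $b$ of the generating function of $(C,R)$ is therefore

$$
-b^{-1}E(\Lambda pq\,uv\,e^{\Lambda z}). \tag{15}
$$

Let $\ell=(1-q)u_1-(1-p)u_2+(q-p)u_3$. Direct calculation gives $\|\ell\|^2=\tau/\Lambda$ and $\|\ell^2\|=\sqrt2\,\tau/\Lambda$.

After substituting $(u,v,u+v+uv)$, the linear part of $\ell$ is $\ell_0=(1-p)u-(1-q)v$. On the line $pu+qv=0$ we have $\ell_0=p\tau u$ and $pq\,uv=-p^2u^2$. The quadratic form $pq\,uv+\ell_0^2/\tau^2$ is thus divisible by $pu+qv$. Consequently,

$$
pq\,uv=-\ell^2/\tau^2+zP_1(u,v)+P_2(u,v),
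$$

where $P_1$ is a linear form and $P_2$ has only terms of degree three and four. Their coefficients are bounded.

Let $\varphi$ be the density of $\Lambda$. Integration by parts gives $E(\Lambda ze^{\Lambda z})=-E\{(1+\Lambda\varphi'/\varphi)e^{\Lambda z}\}$. Apply Lemma B.1 conditionally on $\Lambda$, and put

$$
f=-\Lambda\tau^{-2}f_{\ell^2}-(1+\Lambda\varphi'/\varphi)f_{P_1}+\Lambda f_{P_2}.
$$

Then (15) equals $-b^{-1}E\{f(1+u)^C(1+v)^R\}$. Comparing coefficients shows that the score for $b$ is $-b^{-1}E(f\mid C,R)$.

Since $\|\varphi'/\varphi\|_2\lesssim\lambda^{-3/4}$, the three terms of $f$ have $L^2$ norms $\sqrt2/\tau$, $O(\lambda^{-1/4})$ and $O(\lambda^{-1/2})$. The Fisher information for $b$ is at most $2/(\tau^0)^2+o(1)$, uniformly in the cell and in $|\vartheta|\le A$.

**The risk.** Put

$$
Q=K^{-1}\sum_kg_k^2/(\tau_k^0)^2,\qquad \bar n=K^{-1}\sum_k\lambda_k/\lambda,
$$

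so that $V^0=Q/(2K\bar n^2)$. Cells are independent given $\vartheta$, so the information $I(\vartheta)$ is at most $2Q+o(1)$.

Given $\vartheta$, the size $N_k$ has mean $b_k\lambda_k$ and variance $O(\lambda^{3/2})$. It follows that

$$
\mu=\mu^0+\frac{\vartheta Q}{\bar n\sqrt K}+o_{L^2}(K^{-1/2}).
$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\vartheta$ below by the reciprocal of the sum of $EI(\vartheta)$ and the information of the prior. The latter is $\pi^2/A^2$. We may restrict $\tilde\mu$ to $[0,1]$, so configurations outside $\mathcal F(\gamma)$ contribute $o(1/K)$ to its Bayes risk. Hence

$$
K\sup_{\mathcal F(\gamma)}E(\tilde\mu-\mu)^2\ge\frac{Q^2}{\bar n^2(2Q+\pi^2/A^2)}-o(1)\ge KV^0-\frac{\pi^2}{4\bar n^2A^2}-o(1).
$$

Letting $A\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

### C.1 Upper bound

We first construct an estimator for the range $m^{-s}\le\delta\le\log K$. In this range $\lambda\ge m^s\ge K^{\epsilon s}$. Define

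$$
\kappa_k=\frac{\mathrm{Var}(R_k-\theta_kC_k)}{EC_k}=\theta_k+\theta_k^2-2\theta_k^2p_k. \tag{16}
$$

We have $c\le\kappa_k\le\bar\kappa:=2\epsilon^{-2}$.

Partition each stratum into new blocks of length of order $\sqrt m$. Fix one, and let $\kappa$ be the value of $\kappa_k$ in its first cell. Take $n\asymp\sqrt m$ disjoint runs of $d+1$ consecutive cells in the block. In each run, number the cells $j=0,\dots,d$ and compute

$$
W=\frac{\sum_j\omega_jR_j/C_j^+}{(\sum_j\omega_j^2/C_j^+)^{1/2}},\qquad \omega_j=(-1)^j\binom dj,\qquad C_j^+=\max(C_j,\epsilon^2\lambda/2).
$$

This gives independent variables $W_1,\dots,W_n$.

**Normal approximation.** For one run, put $S^2=\sum_j\omega_j^2/EC_j\asymp1/\lambda$ and

$$
\alpha=\frac1S\sum_j\omega_j\theta_j,\qquad W^\circ=\frac1S\sum_j\omega_j\frac{R_j-\theta_jC_j}{EC_j}.
$$

The weights annihilate polynomials of degree $d-1$, so $\alpha^2\le\Gamma_0\delta$ for a constant $\Gamma_0$.

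Let $\Xi=\lambda^{-1/2}\sum_j(|C_j-EC_j|+|R_j-ER_j|)$. Since $C_j^+\asymp\lambda$ and $|C_j^+-EC_j|\le|C_j-EC_j|$, expansion of the ratios gives

$$
|W|\lesssim\sqrt\delta+\Xi,\qquad |W-\alpha-W^\circ|\lesssim\lambda^{-1/2}(1+\sqrt\delta+\Xi)^2.
$$

The second bound also holds when some $C_j^+\ne C_j$, because then $\Xi\gtrsim\sqrt\lambda$. By (7), $\|W\|_j\lesssim\sqrt\delta+\sqrt j$ for all $j\ge1$.

The variable $W^\circ$ is a sum of $O(\lambda)$ independent centered terms of size $O(\lambda^{-1/2})$. Its variance is a weighted average of the $\kappa_j$, so it equals $\kappa+O(m^{-\min(s,1)/2})$. For independent centered terms with total variance one, the Wasserstein-1 distance of their sum from $N(0,1)$ is at most the sum of their third absolute moments (Goldstein, 2010).

We can therefore couple the $W_l$ with independent $W_l^*\sim N(\alpha_l,\kappa)$ so that $\|W_l-W_l^*\|_1\le K^{-c}$. The inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$ then gives $\|W_l-W_l^*\|_2\le K^{-c}$ with a smaller $c$.

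**High moments.** Fix an integer $J\ge\max(1,\delta)$. For $1\le j\le2J$, the Cauchy–Schwarz inequality and the moment bounds above give

$$
E\Big|\frac1n\sum_l\{W_l^j-E(W_l^*)^j\}\Big|\le(jK^{-c}+n^{-1/2})(\Gamma J)^{j/2}. \tag{17}
$$

With $\xi$ standard normal, define the Hermite polynomial $\mathrm{He}(w;a)=E(w+\mathrm i\sqrt a\,\xi)^{2J}$. Put

$$
\Phi(a)=\frac1n\sum_l\mathrm{He}(W_l;a),\qquad \Phi^*(a)=\frac1n\sum_lE\,\mathrm{He}(W_l^*;a).
$$

For $0\le a\le\bar\kappa$, the coefficient of $w^j$ in $\mathrm{He}(w;a)$ is at most $\binom{2J}j(\Gamma J)^{J-j/2}$ in absolute value. By (17), there are constants $\Gamma_1$ and $c_0>0$, independent of $J$, such that

$$
E\sup_{0\le a\le\bar\kappa}|\Phi(a)-\Phi^*(a)|\le(\Gamma_1J)^JK^{-4c_0}.
$$

We take $c_0\le\epsilon\min(s,1)/2$. For $a\le\kappa$, comparison of moment generating functions gives $E\,\mathrm{He}(W_l^*;a)=E(\alpha_l+\sqrt{\kappa-a}\,\xi)^{2J}$. Since $E\xi^{2J}\ge(J/e)^J$,

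$$
\Phi^*(\kappa)\le(\Gamma_0\delta)^J,\qquad \Phi^*(a)\ge\{(\kappa-a)J/e\}^J\quad(a\le\kappa).
$$

Put $\varepsilon_J=(\Gamma_1J)^JK^{-2c_0}$. Let $\hat\kappa$ be the smallest $a\in[0,\bar\kappa]$ with $\Phi(a)\le(\Gamma_0\delta)^J+\varepsilon_J$, or $\bar\kappa$ if there is none. By Markov's inequality, $\sup|\Phi-\Phi^*|\le\varepsilon_J$ with probability at least $1-K^{-2c_0}$. On that event $\hat\kappa\le\kappa$ and

$$
\{(\kappa-\hat\kappa)J/e\}^J\le(\Gamma_0\delta)^J+2\varepsilon_J.
$$

Consequently,

$$
\|\hat\kappa-\kappa\|_2\lesssim\delta/J+K^{-c_0/J}. \tag{18}
$$

Estimate $\theta$ by $R_k/C_k^+$ in the first cell of the block, truncated to $[\epsilon,1/\epsilon]$. Its $L^2$ error is $O(\lambda^{-1/2})$. Solve (16) for $p$ and truncate to $[\epsilon,1]$. This map is Lipschitz, and $p$ varies by $O(K^{-c_0})$ over the block. The resulting $\hat p$ thus estimates every $p_k$ in the block with the error bound (18).

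Use the weight $1/\hat p$ for all units of $S_c$ in the block. With the true weights, the estimated total and size have variance $O(N)$. By (8) and the triangle inequality, the Hájek estimator with the estimated weights also has the error bound (18).

**Choice of estimator.** Let $\zeta_0$ be a small constant.

- If $\zeta>\zeta_0$, the upper bound is trivial.
- If $\zeta<K^{-c_0}$, then $\delta\le c_0^{-1}\zeta\log(1/\zeta)$, and Theorem 3.1(a) suffices.
- If $K^{-c_0}\le\zeta\le\zeta_0$, then $m^{-s}\le\delta\le\log K$. Take $J=\lfloor c_0\log K/\log(1/\zeta)\rfloor\ge1$. Then $K^{-c_0/J}\le\zeta$ and $\delta/J\le2c_0^{-1}\zeta\log(1/\zeta)\le1$, so (18) gives the bound.

### C.2 Lower bound

Apply Theorem 3.2 with $\lambda_k=\lambda$, $p_k^0=q_k^0=1/2$ and $y_k^0=t_k$. Then $KV^0\to1/6$, which gives the term $K^{-1/2}$.

For the other term, put $\rho=c_1\min\{1,\zeta\log(e+1/\zeta)\}$ with a small $c_1\le1/9$. We may assume $\rho\ge K^{-1/2}$. Let

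$$
J=\lceil4\log K/\log(1/\rho)\rceil,\qquad\text{so that}\qquad 8\le J\le5\log K/\log(1/\rho).
$$

For small $\zeta$ we have $\rho\le\sqrt\zeta$, and hence $\rho/\log(1/\rho)\lesssim c_1\zeta$. The same bound is immediate when $\zeta$ is bounded below. Thus

$$
\rho J\lesssim c_1\delta. \tag{19}
$$

**Two priors.** Let the $\xi_k$ be independent draws from the $J$-point Gauss–Hermite distribution. Its $j$th moment is $(\mathbf A^j)_{11}$, where $\mathbf A$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{J-1}$. The corresponding infinite matrix gives the standard normal moments. It follows that the odd moments vanish, the even moments are at most the normal ones, and the moments agree through order $2J-1$. Also $|\xi_k|\le\|\mathbf A\|\le2\sqrt J$.

Set $y_i=t_i$, so that the data reduce to the counts, and put $\sigma_k^2=\rho\lambda t_k^2/8$. Under prior $j\in\{0,1\}$, let

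$$
a_k=\frac\lambda2+\sigma_k\xi_k,\qquad a'_k=\frac\lambda2+(-1)^j\sigma_k\xi_k,\qquad o_k=\frac\lambda4+2j\sigma_k^2,
$$

$$
p_k=o_k/a'_k,\qquad q_k=o_k/a_k,\qquad N_k\sim\mathrm{Poisson}(a_ka'_k/o_k).
$$

Both $p_k$ and $q_k$ differ from $\frac12(1+j\rho t_k^2)$ by $O(\sqrt{\rho J/\lambda})$. By (19), this is $O(\sqrt{c_1}\,m^{-s})$. Interpolating these differences by disjoint smooth bumps of width $1/m$ gives functions with $C^s$ norm $O(\sqrt{c_1})$. So A3 holds for small $c_1$. By C2, A4 holds with probability tending to one.

**The data are nearly indistinguishable.** Let $\mathcal M$ be the moment generating function of $\xi_k$, and drop the index $k$. By (14), the generating function of $(C,R)$ under prior $j$ is $\Psi_j(u,v)\exp\{\lambda(u/2+v/2+uv/4)\}$, where

$$
\Psi_0=\mathcal M\{\sigma(u+v)\},\qquad \Psi_1=\mathcal M\{\sigma(u-v)\}\,e^{2\sigma^2uv}.
$$

If $\xi$ were normal, both would equal $\exp\{\sigma^2(u+v)^2/2\}$. Therefore $\Psi=\Psi_0-\Psi_1$ has no terms of degree below $2J$. Its coefficients are bounded in absolute value by those of $2\exp\{3\sigma^2(u+v)^2/2\}$.

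Apply Lemma B.1 with $\nu_1=\nu_2=\nu_3=\lambda/4$. Since $\|(u+v)^{2l}\|^2=(2l)!\,(8/\lambda)^{2l}$,

$$
\|\Psi\|^2\le4\sum_{l\ge J}\binom{2l}l\Big(\frac{12\sigma^2}\lambda\Big)^{2l}\le4\sum_{l\ge J}(3\rho)^{2l}\le9\rho^J\le9K^{-4}.
$$

The probabilities that the two priors give to any event concerning $(C,R)$ differ by the integral of $f_\Psi$ over that event. The total variation distance is thus at most $3K^{-2}$ for one cell. Cells are independent, so it is at most $3/K$ for the whole data.

**The means are separated.** Under prior $j$, the $N_k$ are independent with variance $O(\lambda)$ and mean $\lambda(1+j\rho t_k^2)^{-1}\{1+O(\rho/\lambda)\}$. Since $\rho\ge K^{-1/2}$ and $\lambda\to\infty$, we have $\mu=\mu_j+o_p(\rho)$, where

$$
\mu_j=\frac{\sum_kt_k(1+j\rho t_k^2)^{-1}}{\sum_k(1+j\rho t_k^2)^{-1}}.
$$

The covariance of $t$ and $t^2$ on the grid tends to $1/12$. Hence $\mu_0-\mu_1=\rho\{1/12+o(1)\}+O(\rho^2)\ge\rho/20$ for small $c_1$.

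Given any estimator, choose the prior whose $\mu_j$ is closer to it. The two error probabilities of this test sum to at least $1-3/K$. Under one of the priors, with probability at least $1/2-o(1)$, the configuration therefore belongs to $\mathcal F$ and the estimation error exceeds $\rho/50$. This proves the lower bound of order $\rho$.

The rate tends to zero exactly when $\zeta\to0$. By C1, $\log K\asymp\log m$, which gives the last assertion of the theorem. ∎
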